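\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0.0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\h{\hfill\square}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\hypo}{hypo}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\lip}{lip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
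\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Converse Fenchel-Rockafellar Theorems in Banach Spaces\\ under Quasi-Regularity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We ask when the Attouch-Brezis condition is necessary for the Fenchel-Rockafellar duality of one given problem with semicontinuous data on Banach spaces. Suppose that the optimal value is finite, and that the difference of the domains is quasi-regular and has the origin in its quasi-relative interior. We prove that the Attouch-Brezis condition holds if and only if strong duality survives small linear perturbations of the objective together with small translations within that quasi-relative interior. We then allow translations only, for coercive problems whose domain difference is a linear subspace. Depending on whether the quasi-relative, intrinsic relative, or relative interiors of the domains are assumed to meet, the converse holds for all such problems exactly when the decision space is reflexive, is quasi-reflexive, or has a dual containing no copy of $\ell^1$.}

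\section{Introduction}

Much of infinite-dimensional convex analysis is concerned with weakening the qualification conditions under which a convex problem and its dual have the same value and the dual is solvable. The model result is the Fenchel-Rockafellar theorem \cite[Theorem~31.1]{r}. For a proper convex function $f$ and a proper concave function $g$ on $X=\R^n$ whose domains have intersecting relative interiors, it gives
\begin{equation}\label{FR}
\inf\{f(x)-g(x)\mid x\in X\}=\max\{g_*(x^*)-f^*(x^*)\mid x^*\in X^*\}.
\end{equation}
If $X$ is a Banach space and $f,-g$ are lower semicontinuous, then \eqref{FR} holds under the condition of Attouch and Brezis \cite{ab}:
\begin{equation}\label{AB}
\cone(D)\ \mbox{ is a closed linear subspace},\qquad D:=\dom(f)-\dom(g).
\end{equation}
Closedness cannot simply be omitted from \eqref{AB}; see \cite{gt}. Many substitutes have been proposed. Some use the quasi-relative interior of Borwein and Lewis \cite{bl} and are surveyed in \cite{bc}. Others are closedness conditions in the dual space \cite{bw,bj}. Cuong, Mordukhovich, Nam, and Sandine \cite[Theorem~4.6]{cmns} proved \eqref{FR} in locally convex spaces when the infimum is attained, the quasi-relative interiors of the domains meet, and the sets $D$, $\epi(f)$, and $\epi(f)-\hypo(g)$ are {\em quasi-regular} in the sense of \cite{cmn}.

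Our aim is to find out how far quasi-regularity can carry the theorem beyond \eqref{AB}. The finite-dimensional theorem is robust: it continues to apply when a linear functional is added to $f$ and when $g$ is translated by a vector in the relative interior of $D$. We show that, for quasi-regular $D$, this robustness forces \eqref{AB}.

Our first main result, Theorem~\ref{main1}, holds in every Banach space. Let $D$ be quasi-regular with $0\in\qri(D)$, and let the infimum in \eqref{FR} be finite. Then \eqref{AB} holds {\em if and only if} \eqref{FR} holds for the pair $f+x^*$, $g(\cdot-y)$ for all small $x^*\in X^*$ and all small $y\in\qri(D)$. It even suffices to test those perturbed problems that have a solution. In particular, for semicontinuous data on a Banach space, the assumptions of \cite[Theorem~4.6]{cmns} can persist under small linear perturbations of $f$ only when \eqref{AB} holds. We also obtain a converse of the subdifferential sum rule. Behind these statements is a nonlinear closed range theorem, Theorem~\ref{closed}, which does not need quasi-regularity.

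Our second main result, Theorem~\ref{main2}, determines when the linear perturbations can be dispensed with. It concerns coercive problems for which $D$ is a linear subspace. For these, duality for all small translations in $D$ implies \eqref{AB} in exactly the following spaces:
\begin{center}
\begin{tabular}{ll}
\hline
Qualification condition & Spaces $X$ in which the converse holds\\
\hline
$\qri(\dom(f))\cap\qri(\dom(g))\ne\emptyset$ & $X$ is reflexive\\
$\iri(\dom(f))\cap\iri(\dom(g))\ne\emptyset$ & $X$ is quasi-reflexive: $\dim(X^{**}/X)<\infty$\\
$\ri(\dom(f))\cap\ri(\dom(g))\ne\emptyset$ & $X^*$ contains no copy of $\ell^1$\\
\hline
\end{tabular}
\end{center}

The closest earlier results known to us are the following. For indicator functions of closed subspaces $L_1,L_2$, the first theorem reduces to the classical fact that $L_1^\perp+L_2^\perp=(L_1\cap L_2)^\perp$ if and only if $L_1+L_2$ is closed. Ernst and Th\'era \cite{et} proved a necessity result of a different kind for the Moreau-Rockafellar-Robinson condition. The second theorem builds on the theorem of Fonf \cite{fonf} on boundaries of Banach spaces without copies of $c_0$. Other borrowed ideas are credited where they are used.

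Section~2 collects definitions and basic facts. Section~3 proves the closed range theorem. Section~4 relates the three generalized interiors to the three classes of spaces, and Section~5 derives the converse duality theorems. All spaces are real Banach spaces, and the notation follows \cite{z}.

\section{On Quasi-Regular Sets and Optimal Value Functions}

In this section we recall the generalized interiors and show that quasi-regularity is very restrictive for locally closed sets. For a convex set $C\subset Y$, put $\cone(C):=\{ty\mid t\ge0,\ y\in C\}$, and let $\delta_C$ be its indicator function.

\begin{Definition} The {\sc relative interior} $\ri(C)$ is the interior of $C$ in its closed affine hull. The {\sc intrinsic relative interior} $\iri(C)$ and the {\sc quasi-relative interior} $\qri(C)$ consist of those $y\in C$ for which $\cone(C-y)$, respectively its closure, is a linear subspace. The set $C$ is {\sc quasi-regular} if $\iri(C)=\qri(C)$.
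\end{Definition}

We use the following facts from \cite{bl} and \cite[Section~2]{cmns}. We have $\ri(C)\subset\iri(C)\subset\qri(C)$, with equalities if $\ri(C)\ne\emptyset$. A point $y\in C$ lies outside $\qri(C)$ if and only if some $y^*\in Y^*$ that is nonconstant on $C$ attains its maximum over $C$ at $y$. If $y\in\qri(C)$ and $y'\in C$, then $[y,y')\subset\qri(C)$. Hence $\qri(C)$ is convex, and it is dense in $C$ when nonempty. It is nonempty if $C$ is nonempty, closed, and separable.

Let $C^\circ:=\{y^*\in Y^*\mid\la y^*,y\ra\le1\mbox{ for all }y\in C\}$, and define
\begin{equation}\label{pn}
p_n^C(y):=\max\{\la y^*,y\ra\mid y^*\in C^\circ,\ \|y^*\|\le n\},\qquad y\in Y,\ n\in\N.
\end{equation}
These functions are $n$-Lipschitz and increase with $n$. The next lemma is a form of the observation of Phelps \cite{ph} that the nonsupport points form a $G_\delta$ set.

\begin{Lemma}\label{gdelta} If $0\in\qri(C)$, then $\qri(C)=\{y\in C\mid p_n^C(y)<1\mbox{ for all }n\in\N\}$.
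\end{Lemma}
{\bf Proof.} Let $y^*$ be nonconstant on $C$ and attain its maximum over $C$ at $y$. This maximum is positive since $0\in\qri(C)$. Scaling it to $1$ gives $p_n^C(y)=1$ for large $n$. Conversely, let $y\in C$ and $p_n^C(y)\ge1$. A maximizer in \eqref{pn} attains its maximum $1$ over $C$ at $y$ and vanishes at $0\in C$. Thus $y\notin\qri(C)$. $\h$

\begin{Proposition}\label{collapse} Let $C$ be quasi-regular with $0\in\qri(C)$. If some open ball $B$ satisfies $\emptyset\ne B\cap\overline C\subset C$, then $0\in\ri(C)$.
\end{Proposition}
{\bf Proof.} Each point of $\qri(C)=\iri(C)$ belongs to $\lambda C$ for some $\lambda\in(0,1)$. By Lemma~\ref{gdelta}, the Baire space $B\cap\overline C$ is therefore covered by the closed sets $\{p_n^C\ge1\}$ and $\frac n{n+1}\overline C$, $n\in\N$. The sets of the first kind miss the dense subset $B\cap\qri(C)$. Hence there are $\lambda\in(0,1)$ and an open ball $B'\subset B$, centered at some $y_0\in C$, with $B'\cap\overline C\subset\lambda\overline C$.

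Let $Z:=\spn(C)$ and $y\in B'\cap Z$. The set of $t\in[0,1]$ with $y_0+t(y-y_0)\in\overline C$ is closed and contains $0$. It is also open in $[0,1]$. Indeed, $\lambda\overline C+(1-\lambda)C\subset\overline C$, and $0\in\iri(C)$ gives $s(y-y_0)\in(1-\lambda)C$ for small $|s|$. Thus $y\in\overline C$. It follows that $B'\cap\overline Z\subset B'\cap\overline C\subset C$. So $\ri(C)\ne\emptyset$, and $\ri(C)=\qri(C)$ contains the origin. $\h$

\medskip
From now on $\Phi\colon X\times Y\to(-\infty,\infty]$ is proper, convex, and lower semicontinuous (l.s.c.), $P(x,y):=y$, and $D:=P(\dom(\Phi))$. For a convex function $\ph\colon X\to\R$, define the {\em optimal value function}
\begin{equation}\label{val}
v_\ph(y):=\inf\{\Phi(x,y)+\ph(x)\mid x\in X\},\qquad v:=v_0.
\end{equation}
It is convex with domain $D$, but it need not be l.s.c. When $v_\ph(y)$ is finite, the elements of the subdifferential $\partial v_\ph(y)$ are the Lagrange multipliers of problem \eqref{val}. The following theorem goes back to Robinson \cite{rob} and to Attouch and Brezis \cite{ab}; see \cite[Theorem~2.7.1]{z}.

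\begin{Theorem}\label{known} Let $y\in D$. The set $\cone(D-y)$ is a closed linear subspace if and only if $y\in\ri(D)$. In this case, for each $x^*\in X^*$, the function $v_{x^*}$ is bounded above on a neighborhood of $y$ in $\aff(D)$, and either $v_{x^*}(y)=-\infty$ or $\partial v_{x^*}(y)\ne\emptyset$.
\end{Theorem}

\section{Multiplier Rules and Local Closedness of Domains}

In this section we show that the existence of multipliers for slightly perturbed problems forces $D$ to be closed near some of its points. Category arguments on quasi-relative interiors are familiar from differentiability theory; see, e.g., \cite{noll}. They do not apply directly here, since $D$ is not known to be a Baire space. We recover completeness by adding sums of distance functions to the objective, as in the variational principle of Borwein and Preiss \cite{bp}.

\begin{Definition} Let $\ve>0$ and $U_\ve:=\{y\in\qri(D)\mid\|y\|<\ve\}$. We say that $\Phi$ satisfies the {\sc multiplier rule with radius} $\ve$ if $\partial v_{x^*}(y)\ne\emptyset$ whenever $\|x^*\|\le\ve$, $y\in U_\ve$, and the infimum defining $v_{x^*}(y)$ is attained.
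\end{Definition}

This rule passes from linear perturbations to convex ones. We write $\lip(\ph)$ for the Lipschitz constant of $\ph$.

\begin{Lemma}\label{transfer} Let $\Phi$ satisfy the multiplier rule with radius $\ve$, let $y\in U_\ve$, and let $\ph$ be convex with $\lip(\ph)\le\ve$. If the infimum in \eqref{val} is attained, then $\partial v_\ph(y)\ne\emptyset$.
\end{Lemma}
{\bf Proof.} Let $x$ be a minimizer. Since $\ph$ is continuous, the classical sum rule gives $x^*\in\partial\ph(x)$ such that $x$ minimizes $\Phi(\cdot,y)+x^*$. Then $\|x^*\|\le\ve$, and $v_\ph\ge v_{x^*}+\ph(x)-\la x^*,x\ra$ on $Y$ with equality at $y$. Hence $\emptyset\ne\partial v_{x^*}(y)\subset\partial v_\ph(y)$. $\h$

\medskip
The next lemma, which we use twice, shows that certain limits belong to $D$.

\begin{Lemma}\label{cauchy} Let $y_k\in D$ converge to $\bar y$, let $0<c_{k+1}\le c_k/2$, and let $\ph_k\ge0$ be convex functions for which $\alpha_k:=v_{\ph_k}(y_k)$ is finite. Suppose that $x_k\in X$ and that for all $k$
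\begin{align}
&\Phi(x_k,y_k)+\ph_k(x_k)\le\alpha_k+c_k^2,&&\ph_{k+1}\ge\ph_k+c_k\|\cdot-x_k\|,\label{c1}\\
&v_{\ph_k}(y_{k+1})\ge\alpha_k-c_k^2,&&\alpha_{k+1}\le\alpha_k+2c_k^2.\label{c2}
\end{align}
Then $\|x_{k+1}-x_k\|\le4c_k$ for all $k$, and $\bar y\in D$.
\end{Lemma}
{\bf Proof.} The assumptions give
\begin{equation*}
\alpha_k-c_k^2+c_k\|x_{k+1}-x_k\|\le\Phi(x_{k+1},y_{k+1})+\ph_{k+1}(x_{k+1})\le\alpha_k+3c_k^2,
\end{equation*}
which proves the estimate. Thus $x_k$ converges to some $\bar x$. The numbers $\Phi(x_k,y_k)\le\alpha_k+c_k^2$ are bounded above by \eqref{c2}. Since $\Phi$ is l.s.c., we get $\Phi(\bar x,\bar y)<\infty$. $\h$

\medskip
We can now prove the closed range theorem.

\begin{Theorem}\label{closed} Suppose that $0\in\qri(D)$, that $v(0)$ is finite, and that $\Phi$ satisfies the multiplier rule with radius $\ve$. Then there is an open ball $B$, centered at a point of $U_\ve$, such that $B\cap\overline D\subset D$.
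\end{Theorem}
{\bf Proof.} Write $U:=U_\ve$. By Ekeland's variational principle, some $x_0$ minimizes $\Phi(\cdot,0)+\frac\ve4\|\cdot-x_0\|$. By Lemma~\ref{transfer}, the corresponding value function has a continuous affine minorant. Subtracting this minorant from $\Phi$ and translating the variable $x$ change neither $D$ nor the assumptions. So we may suppose that $\Phi(x,y)\ge-\frac\ve4\|x\|$ everywhere. Let $\mathcal F$ be the family of convex functions $\ph\ge\frac\ve2\|\cdot\|$ with $\lip(\ph)<\ve$. Then
\begin{equation}\label{coer}
\Phi(x,y)+\ph(x)\ge\tfrac\ve4\|x\|\quad\mbox{for all }\ph\in\mathcal F,\ x\in X,\ y\in Y.
\end{equation}

\noindent{\bf Step 1:} {\em For $\ph\in\mathcal F$, the function $v_\ph$ is l.s.c.\ at each $y\in U$.} Put $R:=4(v_\ph(y)+1)/\ve$, and let $0<\eta<\ve-\lip(\ph)$. Ekeland's principle gives a minimizer $x_\eta$ of $\Phi(\cdot,y)+\ph+\eta\|\cdot-x_\eta\|$ with $\Phi(x_\eta,y)+\ph(x_\eta)\le v_\ph(y)+1$. Thus $\|x_\eta\|\le R$. By Lemma~\ref{transfer}, there is $y^*\in Y^*$ with
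\begin{equation*}
\Phi(x',y')+\ph(x')+\eta\|x'-x_\eta\|\ge v_\ph(y)+\la y^*,y'-y\ra\quad\mbox{for all }x',y'.
\end{equation*}
Using this for $\|x'\|\le R$ and \eqref{coer} for $\|x'\|>R$, we get $\liminf_{y'\to y}v_\ph(y')\ge v_\ph(y)-2R\eta$. It remains to let $\eta\downarrow0$.

\medskip
To continue, call a pair $(y,\ph)\in U\times\mathcal F$ {\em $n$-calm} if
\begin{equation*}
v_\ph(y')\ge v_\ph(y)-n\|y'-y\|\quad\mbox{for all }y'\in Y.
\end{equation*}
Let $\mathcal L_\tau$ be the family of convex functions $\psi\ge0$ with $\psi(0)+\lip(\psi)<\tau$. For $(y,\ph)\in U\times\mathcal F$ and $0<\tau<\ve-\lip(\ph)$, define the following subset of $U\times\mathcal F$:
\begin{equation*}
\mathcal N(y,\ph,\tau):=\big\{(y',\ph+\psi)\ \big|\ y'\in U,\ \|y'-y\|<\tau,\ \psi\in\mathcal L_\tau,\ v_{\ph+\psi}(y')<v_\ph(y)+\tau\big\}.
\end{equation*}

\noindent{\bf Step 2:} {\em For some $n\in\N$, one of these sets consists of $n$-calm pairs.} Suppose not. Put $y_1:=0$, $\ph_1:=\frac\ve2\|\cdot\|$, $c_1:=\min\{1,\ve\}/10$, and $\tau_0:=1$. Given $y_k,\ph_k,c_k$, let $\alpha_k:=v_{\ph_k}(y_k)$ and choose $x_k$ satisfying the first inequality in \eqref{c1}. Put $\chi_k:=\ph_k+c_k\|\cdot-x_k\|$, so that $v_{\chi_k}(y_k)\le\alpha_k+c_k^2$. By Step~1, there is a positive number $\tau_k\le\min\{c_k^2,\tau_{k-1}/2\}$ such that
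\begin{equation}\label{lsc}
v_{\ph_k}(y)\ge\alpha_k-c_k^2\quad\mbox{whenever }\|y-y_k\|\le2\tau_k.
\end{equation}
Choose a pair $(y_{k+1},\ph_{k+1})\in\mathcal N(y_k,\chi_k,\tau_k)$ that is not $k$-calm. Then there is a point $(x_k',y_k')$ with
\begin{equation*}
\Phi(x_k',y_k')+\ph_{k+1}(x_k')+k\|y_k'-y_{k+1}\|<v_{\ph_{k+1}}(y_{k+1}).
\end{equation*}
Put $R_1:=\|x_1\|+1$. By Step~1 and Lemma~\ref{gdelta}, we can choose $c_{k+1}\in(0,c_k/2]$ so small that every $y$ with $\|y-y_{k+1}\|\le2c_{k+1}$ satisfies $p_k^D(y)<1$ and
\begin{equation}\label{bad}
\Phi(x_k',y_k')+\ph_{k+1}(x_k')+4c_{k+1}(\|x_k'\|+R_1)+k\|y_k'-y\|<v_{\ph_{k+1}}(y).
\end{equation}
The induction never stops, because $\lip(\chi_k)+\tau_k\le\frac\ve2+2\sum_{j\le k}c_j\le\frac9{10}\ve$.

The sequence $y_k$ converges to some $\bar y$ with $\|\bar y-y_k\|\le2\tau_k\le2c_k$. Conditions \eqref{c1} and \eqref{c2} hold by construction. Lemma~\ref{cauchy} shows that $\bar y\in D$, that $x_k$ converges to some $\bar x$, and that $\|x_k\|\le R_1$. Since $\|\bar y\|<\ve$ and $p_k^D(\bar y)<1$ for all $k$, we have $\bar y\in U$.

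Next, $0\le\ph_{k+1}(x)-\ph_k(x)\le2c_k(\|x\|+R_1)$. Hence $\ph_k$ increases to a function $\bar\ph\in\mathcal F$ with
\begin{equation}\label{tail}
0\le\bar\ph(x)-\ph_k(x)\le4c_k(\|x\|+R_1).
\end{equation}
Using \eqref{tail}, \eqref{c1}, and \eqref{lsc}, we obtain
\begin{equation*}
\Phi(\bar x,\bar y)+\bar\ph(\bar x)\le\liminf_{k\to\infty}\alpha_k\le\liminf_{k\to\infty}v_{\ph_k}(\bar y)\le v_{\bar\ph}(\bar y).
\end{equation*}
Thus the infimum defining $v_{\bar\ph}(\bar y)$ is attained. By Lemma~\ref{transfer}, the pair $(\bar y,\bar\ph)$ is $k$-calm for some $k$. On the other hand, \eqref{bad} and \eqref{tail} give
\begin{equation*}
v_{\bar\ph}(y_k')+k\|y_k'-\bar y\|<v_{\ph_{k+1}}(\bar y)\le v_{\bar\ph}(\bar y)
\end{equation*}
for every $k$. This contradiction completes Step~2.

\medskip
Fix $n$ and a set $\mathcal N:=\mathcal N(y_0,\ph,\tau)$ as in Step~2, and put $\alpha:=v_\ph(y_0)$.

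\noindent{\bf Step 3:} {\em There are $\gamma>0$ and an open ball $B$ centered at $y_0$ such that, for all $\psi\in\mathcal L_\gamma$, the function $v_{\ph+\psi}$ is $n$-Lipschitz and at most $\alpha+\tau$ on $U\cap B$.} Evaluating at an approximate minimizer for $v_\ph(y_0)$, we find $\gamma\in(0,\tau)$ such that $v_{\ph+\psi}(y_0)\le\alpha+\tau/3$ for all $\psi\in\mathcal L_\gamma$. Let $B$ have radius $\min\{\tau/(3n),\ve-\|y_0\|\}$.

Take $\psi\in\mathcal L_\gamma$ and $y\in U\cap B$. On the segment $[y_0,y]\subset U$, the function $v_{\ph+\psi}$ is finite, convex, and l.s.c., hence continuous. If its value at a point $y'$ of the segment is less than $\alpha+\tau$, then $(y',\ph+\psi)\in\mathcal N$. Calmness then gives
\begin{equation*}
v_{\ph+\psi}(y')\le v_{\ph+\psi}(y_0)+n\|y'-y_0\|\le\alpha+2\tau/3.
\end{equation*}
By the intermediate value theorem, this bound holds on the whole segment. So $(y,\ph+\psi)$ is $n$-calm for every $y\in U\cap B$, which proves the claim.

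\medskip
\noindent{\bf Step 4:} {\em We have $B\cap\overline D\subset D$.} Let $\bar y\in B\cap\overline D$ and $R_2:=4(\alpha+\tau+1)/\ve$. We construct new sequences. Put $c_k:=2^{-k}c$, where $0<c\le1$ and $c(1+R_2)<\gamma$. Since $\qri(D)$ is dense in $\overline D$, there are $y_k\in U\cap B$ with $n\|y_k-\bar y\|\le c_k^2/2$. Starting from $\ph_1:=\ph$, choose $x_k$ satisfying the first inequality in \eqref{c1} and put $\ph_{k+1}:=\ph_k+c_k\|\cdot-x_k\|$.

By induction, Step~3 and \eqref{coer} give $\|x_k\|\le R_2$ and $\ph_{k+1}-\ph\in\mathcal L_\gamma$. We also have $v_{\ph_{k+1}}(y_k)\le\alpha_k+c_k^2$ and $n\|y_{k+1}-y_k\|\le c_k^2$. The Lipschitz property from Step~3 now yields \eqref{c2}. Hence $\bar y\in D$ by Lemma~\ref{cauchy}. $\h$

\section{Generalized Relative Interiors and Geometry of Banach Spaces}

In this section the objective is not perturbed, and the closedness of $D$ turns out to depend on the space $X$. We need the following classical results.
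\begin{itemize}
\item (Bessaga-Pe\l czy\'nski; see \cite[Section~2.e]{lt}.) If $\liminf\|x_j\|>0$ and the finite sums $\sum_jt_jx_j$ with $|t_j|\le1$ are uniformly bounded, then the space contains a copy of $c_0$.
\item (Johnson-Rosenthal \cite{jr}.) If $X$ is separable and $X^*$ contains a copy of $\ell^1$, then $c_0$ is isomorphic to a quotient of $X$.
\item (James \cite{james}.) If $X$ is not reflexive, then there are bounded sequences $\xi_i\in X$ and $x_k^*\in X^*$ such that $\la x_k^*,\xi_i\ra$ equals $1$ for $k\le i$ and $0$ for $k>i$.
\item (Helly.) Given $x^{**}\in X^{**}$ and a finite subset of $X^*$, some $x\in X$ with $\|x\|\le\|x^{**}\|+1$ agrees with $x^{**}$ on that subset.
\end{itemize}
A bounded set is {\em $\sigma$-convex} if it contains all countable convex combinations of its elements. Continuous linear images of bounded closed convex sets have this property. The Minkowski gauge of a symmetric $\sigma$-convex set in $Y$ is a complete norm on its span. By the closed graph theorem, two complete norms on a subspace of $Y$ are equivalent if both are stronger than the norm of $Y$.

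Part (a) of the next lemma is a version of Fonf's theorem \cite{fonf}. We include its proof because we need the additional summability in $Y$. The proof of part (b) uses almost disjoint sets in the manner of Whitley \cite{wh}.

\begin{Lemma}\label{key} Let $K\subset Y$ be a nonempty symmetric $\sigma$-convex set with span $Z$ and gauge $N$. Suppose that for every $y\in Z$ there is $y^*\in K^\circ$ with $\la y^*,y\ra=N(y)$. If $Z$ is not closed in $Y$, then:
\begin{enumerate}
\item There are $z_j\in Z$ such that $\kappa:=\inf_jN(z_j)>0$, $\sum_j\|z_j\|<\infty$, and $N(\sum_jt_jz_j)\le\max_j|t_j|$ for all finite sums.
\item $Z$ has infinite codimension in $\spn(\overline K)$.
\end{enumerate}
\end{Lemma}
{\bf Proof.} Write $p_n:=p_n^K$. Then $p_n\le N$ on $Z$, and
\begin{equation}\label{att}
\mbox{for each }y\in Z\mbox{ we have }p_n(y)=N(y)\mbox{ for all large }n.
\end{equation}

(a) Since $(Z,N)$ is complete and $Z$ is not closed, there are $e_k\in Z$ with $N(e_k)=1$ and $\|e_k\|\le8^{-k}$. By the intermediate value theorem, we can successively choose $u_k\in[0,e_k]$ so that
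\begin{equation*}
\max\Big\{N\Big(\sum_{i\le k}t_iu_i\Big)\ \Big|\ |t_i|\le1\Big\}=1-2^{-k}.
\end{equation*}
Suppose that the series $\sum_it_iu_i$ converges in $(Z,N)$ uniformly in $t\in[-1,1]^\N$. Its sums then form a compact set, so one of them, say $s$, has $N(s)=1$. But $p_k(s)\le1-2^{-k}+k8^{-k}<1$ for all $k$, contrary to \eqref{att}. Hence the series is not uniformly Cauchy. This gives disjoint finite sets $I_j$ and vectors $z_j=\sum_{i\in I_j}t_iu_i$ with $|t_i|\le1$ and $\inf_jN(z_j)>0$. They have the required properties.

(b) Let $\widetilde Z:=\spn(\overline K)$, normed by the gauge of $\overline K$. By the bipolar theorem this gauge is $\sup_np_n$, so it extends $N$. Thus $Z$ is a closed subspace of $\widetilde Z$. The formula $Tt:=\sum_jt_jz_j$, with convergence in $Y$, defines a bounded operator $T\colon\ell^\infty\to\widetilde Z$.

We claim that every infinite set $I\subset\N$ supports some $t\in\ell^\infty$ with $Tt\notin Z$. Put $s_0:=0$ and $m_0:=1$. At stage $k\ge1$, choose $j_k\in I$, larger than the preceding indices, with $(2/\kappa)m_{k-1}\|z_{j_k}\|\le2^{-k-1}$. Choose $t_{j_k}\in[0,2/\kappa]$ so that $s_k:=s_{k-1}+t_{j_k}z_{j_k}$ has $N(s_k)=1-2^{-k}$. Then choose $m_k>m_{k-1}$ with $p_{m_k}(s_k)=N(s_k)$. Let the remaining coordinates of $t$ be zero. We have $m_k\|Tt-s_k\|\le2^{-k-1}$, and therefore
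\begin{equation*}
\big|p_{m_k}(Tt)-(1-2^{-k})\big|\le2^{-k-1}.
\end{equation*}
The numbers $p_{m_k}(Tt)$ are thus less than $1$ and tend to $1$. By \eqref{att}, $Tt\notin Z$.

Take an uncountable family of infinite subsets of $\N$ with pairwise finite intersections. For each member $I$, choose a unit vector $t^I\in\ell^\infty$ supported in $I$ with $Tt^I\notin Z$. Let $\theta\in\widetilde Z^*$ vanish on $Z$. Then $\theta\circ T$ vanishes on finitely supported sequences. Any finitely many of the $t^I$ become disjointly supported after finitely many coordinates are set to zero. Hence $\sum_I|\theta(Tt^I)|\le\|\theta\circ T\|$, and $\theta(Tt^I)=0$ for all but countably many $I$. If $Z$ had finite codimension, it would be the common kernel of finitely many such $\theta$, and so would contain some $Tt^I$. This is a contradiction. $\h$

\medskip
We call $\Phi$ {\em coercive} if, for some $r>0$, we have $\inf_{\|y\|\le r}\Phi(x,y)\to\infty$ as $\|x\|\to\infty$.

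\begin{Theorem}\label{positive} Let $\Phi$ be coercive, let $D$ be a linear subspace, and let $\partial v(y)\ne\emptyset$ for all $y\in D$ near the origin. Then $D$ is closed in each of the following cases:
\begin{enumerate}
\item $X$ is reflexive.
\item $X$ is quasi-reflexive and $\iri(\dom(\Phi))\ne\emptyset$.
\item $X^*$ contains no copy of $\ell^1$ and $\aff(\dom(\Phi))$ is closed.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Since $\partial v(0)\ne\emptyset$, the function $v$ is finite on $D$, and so it is continuous on each line in $D$. Take $r>0$ as in the definition of coercivity, and so small that $\partial v(y)\ne\emptyset$ for $y\in D$ with $\|y\|\le r$. Put $c:=v(0)+1$ and
\begin{equation*}
K:=\{y\mid\|y\|\le r,\ v(y)\le c,\ v(-y)\le c\},\qquad\Omega:=\{(x,y)\mid\|y\|\le r,\ \Phi(x,y)\le c+1\}.
\end{equation*}
The set $\Omega$ is bounded, closed, and convex, and $K\subset P(\Omega)\subset D$. The set $K$ is symmetric and convex, and it spans $D$. It is relatively closed in $D$, because $v$ is l.s.c.\ wherever it has a subgradient. Since $P(\Omega)$ is $\sigma$-convex, it follows that $K$ is $\sigma$-convex.

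Let $N$ be the gauge of $K$, and let $N(y)=1$. Then $y\in K$, and one of the three inequalities defining $K$ is an equality. If $\|y\|=r$, take a functional norming $y$. If $v(y)=c$, take an element of $\partial v(y)$, and if $v(-y)=c$, take an element of $-\partial v(-y)$. In each case the functional attains a positive maximum over $K$ at $y$. After scaling, we see that $K$ satisfies the assumption of Lemma~\ref{key}. Suppose now that $D$ is not closed, so that both conclusions of that lemma hold with $Z=D$.

(a) By weak compactness, $P(\Omega)$ is closed. Thus $\overline K\subset D$, contrary to Lemma~\ref{key}(b).

For the other two cases, let $M$ be the linear subspace parallel to $\aff(\dom(\Phi))$, and note that $P(M)=D$.

(b) Take $\omega_0\in\iri(\dom(\Phi))$. The set
\begin{equation*}
S:=\{\omega\in X\times Y\mid\|\omega\|\le1,\ \Phi(\omega_0\pm\omega)\le\Phi(\omega_0)+1\}
\end{equation*}
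is bounded, closed, convex, and symmetric, and it spans $M$. The gauge of $P(S)$ is therefore equivalent to $N$, so $K\subset mP(S)$ for some $m>0$. Let $\widetilde S$ be the closure of $S$ in $(X^{**},w^*)\times Y$. Let $\widetilde M:=\cone(\widetilde S)$, which is a linear subspace, and extend $P$ to $X^{**}\times Y$. Weak$^*$ compactness gives $\overline K\subset mP(\widetilde S)$. Since $S$ is weakly closed, we have $\widetilde M\cap(X\times Y)=M$. Hence
\begin{equation*}
\dim\big(\spn(\overline K)/D\big)\le\dim\big(P(\widetilde M)/P(M)\big)\le\dim(\widetilde M/M)\le\dim(X^{**}/X)<\infty,
\end{equation*}
contrary to Lemma~\ref{key}(b).

(c) Put $M_0:=\{x\mid(x,0)\in M\}$, and define $L\colon D\to X/M_0$ by $Ly:=\{x\mid(x,y)\in M\}$. Since $M$ is closed, $\|y\|+\|Ly\|$ is a complete norm on $D$, hence equivalent to $N$. For the vectors $z_j$ from Lemma~\ref{key}(a) we have $\|z_j\|\to0$, so the sequence $Lz_j$ satisfies the assumptions of the Bessaga-Pe\l czy\'nski theorem. Thus $X/M_0$ contains $c_0$, and its dual $M_0^\perp\subset X^*$ maps onto $\ell^1$. A bounded sequence of preimages of the unit vectors spans a copy of $\ell^1$ in $X^*$, a contradiction. $\h$

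\medskip
We now show that none of the three classes of spaces can be enlarged. Consider the cases
\begin{center}
(I) $X$ is not reflexive;\quad(II) $X$ is not quasi-reflexive;\quad(III) $X^*$ contains $\ell^1$.
\end{center}
In each case we represent the unit ball of $c_0$ as a projection of a closed convex set. The construction in case (II) is in the spirit of Davis and Johnson \cite{dj}. The cube $[-1,1]^\N$ carries the product topology.

\begin{Lemma}\label{lift} In each of the cases {\rm(I)--(III)} there are a separable closed subspace $X_0\subset X$ of infinite codimension and a closed convex set $\Theta\subset X_0\times[-1,1]^\N$ containing the origin, whose first projection is bounded and whose second projection is the closed unit ball of $c_0$. In cases {\rm(II)} and {\rm(III)}, $\Theta$ is symmetric. In case {\rm(III)}, it spans the graph of a bounded operator $Q\colon X_0\to c_0$.
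\end{Lemma}
{\bf Proof.} In case (III), choose a separable closed subspace $X_1\subset X$ that norms the given copy of $\ell^1$. Then $X_1^*$ contains $\ell^1$, so some bounded operator maps $X_1$ onto $c_0$. Let $X_0$ be the preimage of the sequences supported on the even indices. It has infinite codimension and admits a bounded surjection $Q\colon X_0\to c_0$. By the open mapping theorem, the set $\Theta:=\{(x,Qx)\mid x\in X_0,\ \|x\|\le m,\ \|Qx\|_\infty\le1\}$ works for large $m$.

For the other cases, fix vectors $a_i\in\{-1,0,1\}^\N$, with $a_i$ supported in $\{1,\ldots,i\}$, such that $a_i=(1,0,0,\ldots)$ for odd $i$ and every finitely supported vector in $\{-1,0,1\}^\N$ occurs with an even index. In case (I), take $\xi_i$ and $x_k^*$ from James' theorem and put $x^*_{n,k}:=x_k^*$ for $n\le k$. In case (II), we construct a bounded sequence $\xi_i\in X$ and functionals $x^*_{n,k}\in X^*$ for $n\le k$, bounded in $k$ for each $n$, such that
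\begin{equation}\label{array}
\la x^*_{n,k},\xi_i\ra=a_i(n)\ \mbox{ if }k\le i,\qquad\la x^*_{n,k},\xi_i\ra=0\ \mbox{ if }k>i.
\end{equation}
Along the way we choose $x_n^{**}\in X^{**}$ and $\theta_n\in X^{***}$ with $\theta_n|_X=0$ and $\theta_n(x_m^{**})=\delta_{nm}$.

At stage $k$, consider the common kernel in $X^{**}$ of all $\theta_n$ and $x^*_{n,j}$ chosen so far. It has finite codimension, so it contains some $x_k^{**}\notin X$ with $\|x_k^{**}\|\le2^{-k}$. Applying the $\theta_n$ shows that $x_k^{**}$ lies outside the closed subspace $X+\spn\{x_n^{**}\mid n<k\}$. Choose $\theta_k$ vanishing on this subspace with $\theta_k(x_k^{**})=1$. For each $n\le k$, Helly's lemma gives $x^*_{n,k}\in X^*$ of norm at most $\|\theta_n\|+1$ that agrees with $\theta_n$ on $x_1^{**},\ldots,x_k^{**},\xi_1,\ldots,\xi_{k-1}$. It also gives $\xi_k\in X$ of norm at most $2$ that agrees with $\sum_{m\le k}a_k(m)x_m^{**}$ on all $x^*_{n,j}$ with $n\le j\le k$. These choices ensure that $\la x_m^{**},x^*_{n,k}\ra=\delta_{nm}$ for all $m$, and \eqref{array} follows.

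In both cases let $X_0$ be the closed span of the $\xi_i$ with even $i$. For odd $k$, the functional $x^*_{1,k}-x^*_{1,k+1}$ equals $1$ at $\xi_k$ and vanishes at all other $\xi_i$. Hence $X_0$ has infinite codimension. By boundedness, $\la x^*_{n,k},x\ra\to0$ as $k\to\infty$ for each $n$ and each $x\in X_0$.

Let $\Theta$ be the closure of the set of finite sums $(x,\zeta)=\sum_i\lambda_i(\xi_i,a_i)$ over even $i$ with $\sum_i|\lambda_i|\le1$. In case (I) we also require $\lambda_i\ge0$. Each such sum satisfies
\begin{equation}\label{escape}
\Big|\zeta(n)-\sum_{i<k}\lambda_ia_i(n)\Big|\le|\la x^*_{n,k},x\ra|\quad\mbox{for }n\le k.
\end{equation}
Given any $(x,\zeta)\in\Theta$, take an approximating sequence of finite sums whose coefficients converge for each $i$. The limit coefficients satisfy $\sum_i|\lambda_i|\le1$ and \eqref{escape}. Letting $k\to\infty$ gives $\zeta=\sum_i\lambda_ia_i$, which lies in the unit ball of $c_0$.

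Conversely, let $\zeta$ lie in this ball. The formula $\zeta=\int_0^1\operatorname{sign}(\zeta)\mathbf 1_{\{|\zeta|>t\}}\,dt$ writes $\zeta$ as $\sum_i\lambda_ia_i$ over even $i$, with $\lambda_i\ge0$ and $\sum_i\lambda_i\le1$. Then $(\sum_i\lambda_i\xi_i,\zeta)\in\Theta$. $\h$

\begin{Theorem}\label{negative} In each of the cases {\rm(I)--(III)} there are a closed subspace $X_0\subset X$ and a proper l.s.c.\ sublinear function $f$ on $X$, with $f\ge c\|\cdot\|$ for some $c>0$, such that the following hold for $\Phi(x,y):=f(x)+\delta_{X_0}(x-y)$ on $X\times X$:
\begin{enumerate}
\item $D$ is a nonclosed linear subspace of $X$.
\item For every $y\in D$, the infimum defining $v(y)$ is attained and $\partial v(y)\ne\emptyset$.
\item In case {\rm(I)}, $\qri(\dom(f))\cap X_0\ne\emptyset$. In case {\rm(II)}, $\dom(f)$ is a linear subspace. In case {\rm(III)}, it is a closed linear subspace.
\end{enumerate}
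\end{Theorem}
{\bf Proof.} Take $X_0$ and $\Theta$ from Lemma~\ref{lift}. Since $X/X_0$ is infinite-dimensional, there are $w_j\in X$ and $w_j^*\in X_0^\perp$ with $\la w_i^*,w_j\ra=\delta_{ij}$. Rescale them so that $\sum_j\|w_j\|$ is finite, and is less than $1/\|Q\|$ in case (III). Put $W\zeta:=\sum_j\zeta(j)w_j$ for $\zeta\in\ell^\infty$. The set
\begin{equation*}
\Omega:=\{x+W\zeta\mid(x,\zeta)\in\Theta\}
\end{equation*}
is bounded and convex, and it contains the origin. It is closed because $\Theta$ is closed and $W$ is continuous on the compact cube. Let $f$ be the gauge of $\Omega$, so that $\{f\le t\}=t\Omega$ for $t\ge0$.

We have $t\Omega+X_0=X_0+\{W\zeta\mid\zeta\in c_0,\ \|\zeta\|_\infty\le t\}$. It follows that $D=X_0+W(c_0)$, that the infimum defining $v(y)$ is attained, and that
\begin{equation*}
v(y)=\max_j|\la w_j^*,y\ra|\quad\mbox{for }y\in D.
\end{equation*}
The maximum exists because $\la w_j^*,y\ra\to0$. If it is attained at $j$, then one of $\pm w_j^*$ belongs to $\partial v(y)$. Moreover, $\sum_jw_j\in\overline D\setminus D$. This proves (a) and (b).

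In case (II), $\dom(f)=\cone(\Omega)$ is a subspace by symmetry. In case (III), it equals $\{x+WQx\mid x\in X_0\}$, which is closed since $\|WQ\|<1$. In case (I), the separable closed set $\Omega$ has a point $u\in\qri(\Omega)$. A functional attaining its maximum over $\cone(\Omega)$ at $u$ is constant on $\Omega$ and hence vanishes on $\cone(\Omega)$. So $u\in\qri(\dom(f))$. Since $-u\in D$, there is $u'\in\dom(f)$ with $u+u'\in X_0$. Then $(u+u')/2\in\qri(\dom(f))\cap X_0$. $\h$

\section{Converse Fenchel-Rockafellar Theorems in Banach Spaces}

In this section we apply the preceding results to Fenchel duality. Let $A\colon X\to Y$ be a bounded linear operator, and let $f\colon X\to(-\infty,\infty]$ and $-g\colon Y\to(-\infty,\infty]$ be proper, convex, and l.s.c. The conjugates are $f^*(x^*):=\sup_x\{\la x^*,x\ra-f(x)\}$ and $g_*(y^*):=\inf_y\{\la y^*,y\ra-g(y)\}$. Put
\begin{equation}\label{Phi}
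\Phi(x,y):=f(x)-g(Ax-y),\quad\mbox{so that}\quad D=A(\dom(f))-\dom(g).
\end{equation}
For $x^*\in X^*$ and $y\in D$, the perturbed duality relation reads
\begin{equation}\label{dual}
\inf_{x\in X}\big\{f(x)+\la x^*,x\ra-g(Ax-y)\big\}=\max_{y^*\in Y^*}\big\{\la y^*,y\ra+g_*(y^*)-f^*(A^*y^*-x^*)\big\}.
\end{equation}
The left side is $v_{x^*}(y)$, and $(v_{x^*})^*(y^*)=f^*(A^*y^*-x^*)-g_*(y^*)$. So \eqref{dual} holds if and only if $v_{x^*}(y)=-\infty$ or $\partial v_{x^*}(y)\ne\emptyset$. We also use the sets
\begin{equation*}
E(x^*):=\{(y,\lambda)\in Y\times\R\mid\Phi(x,y)+\la x^*,x\ra\le\lambda\mbox{ for some }x\in X\}.
\end{equation*}
When $A$ is the identity, $E(x^*)=\epi(f+x^*)-\hypo(g)$.

We are now in a position to prove the first main result. Its assumption $0\in\qri(D)$ holds, in particular, when $A(\qri(\dom(f)))\cap\qri(\dom(g))\ne\emptyset$; see \cite[Theorem~4.1]{cmns}.

\begin{Theorem}\label{main1} Suppose that $D$ is quasi-regular, that $0\in\qri(D)$, and that $\inf_x\{f(x)-g(Ax)\}$ is finite. Then the following are equivalent:
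\begin{enumerate}
\item $\cone(D)$ is a closed linear subspace of $Y$.
\item Relation \eqref{dual} holds for all $x^*\in X^*$ and all $y\in\qri(D)$.
\item There is $\ve>0$ such that \eqref{dual} holds whenever $\|x^*\|\le\ve$, $y\in\qri(D)$, $\|y\|<\ve$, and the infimum in \eqref{dual} is attained.
\item There is $\ve>0$ such that $E(x^*)$ is quasi-regular whenever $\|x^*\|\le\ve$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} Assume (a). By Theorem~\ref{known}, $0\in\ri(D)$. Hence $\qri(D)=\ri(D)$, and the same theorem gives (b). It also shows that the set $E(x^*)\subset D\times\R$ contains $V\times(m,\infty)$ for some $m\in\R$ and some neighborhood $V$ of the origin in the closed subspace $\spn(D)$. Thus $\ri(E(x^*))\ne\emptyset$, which gives (d). Clearly (b) implies (c).

Assume (d), and let $x^*$ and $y$ be as in (c). The point $e:=(y,v_{x^*}(y))$ belongs to $E(x^*)$. The set $\cone(E(x^*)-e)$ contains $(0,1)$ but not $(0,-1)$, so $e\notin\iri(E(x^*))=\qri(E(x^*))$. Hence some functional $(y^*,-\beta)$ that is nonconstant on $E(x^*)$ attains its maximum over this set at $e$. Necessarily $\beta\ge0$, and $\beta=0$ would contradict $y\in\qri(D)$. Therefore $y^*/\beta\in\partial v_{x^*}(y)$, which proves (c).

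Finally, (c) says that $\Phi$ satisfies the multiplier rule with radius $\ve$. Theorem~\ref{closed} and Proposition~\ref{collapse} then give $0\in\ri(D)$, which is (a). $\h$

\medskip
The next example shows that quasi-regularity, dual attainment, and both kinds of perturbation are needed, even in Hilbert space.

\begin{Example}\label{ex} {\rm Let $X=Y=\ell^2$, and let $A$ be the identity. In each case below $0\in\qri(D)$, $v(0)=0$, and $\cone(D)$ is not closed.
\begin{enumerate}
\item Let $f$ be the indicator function of $\{x\mid\|x\|_1\le1\}$, and let $g=-\delta_{\{0\}}$. Then $v_{x^*}=f+x^*$, and \eqref{dual} holds for all $x^*$ and all $y\in D$. Here $D$ is not quasi-regular.
\item Let $f=\|\cdot\|_1$ and $g=-\delta_{\{0\}}$. Then $D=\ell^1$ is quasi-regular, and \eqref{dual} holds for $y=0$ and all $x^*$. Since $v_{x^*}=f+x^*$ is l.s.c., \eqref{dual} also holds for all $x^*$ and all $y\in D$ if the maximum is replaced by a supremum.
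\item Let $f=\delta_{L_1}$ and $g=-\delta_{L_2}$, where $L_1,L_2$ are closed subspaces with nonclosed sum. Then $D=L_1+L_2$ is quasi-regular, and \eqref{dual} holds for $x^*=0$ and all $y\in D$.
\end{enumerate}}
\end{Example}

The problem in Example~\ref{ex}(c) is not coercive. Our second main result describes what happens for coercive problems.

\begin{Theorem}\label{main2} Let $X$ be a Banach space, and let $\rho$ stand for $\qri$, $\iri$, or $\ri$. Consider all data $Y,A,f,g$ as above for which the function $\Phi$ in \eqref{Phi} is coercive, $D$ is a linear subspace, and
\begin{equation*}
A\big(\rho(\dom(f))\big)\cap\rho(\dom(g))\ne\emptyset.
\end{equation*}
Say that $X$ has property $(C_\rho)$ if, for all such data, the validity of \eqref{dual} for $x^*=0$ and all $y\in D$ near the origin implies that $D$ is closed. Then:
\begin{enumerate}
\item $X$ has $(C_{\qri})$ if and only if $X$ is reflexive.
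\item $X$ has $(C_{\iri})$ if and only if $X$ is quasi-reflexive.
\item $X$ has $(C_{\ri})$ if and only if $X^*$ contains no copy of $\ell^1$.
\end{enumerate}
When $(C_\rho)$ fails, there is a counterexample with $Y=X$ and $A$ the identity in which, for $x^*=0$ and every $y\in D$, relation \eqref{dual} holds and its infimum is attained.
\end{Theorem}
{\bf Proof.} By coercivity, $v(y)>-\infty$ for small $y$, so \eqref{dual} with $x^*=0$ means that $\partial v(y)\ne\emptyset$. The set $\dom(\Phi)$ is the image of $\dom(f)\times\dom(g)$ under the isomorphism $(x,u)\mapsto(x,Ax-u)$. It therefore has nonempty intrinsic relative interior if $\rho=\iri$, and a closed affine hull if $\rho=\ri$. The three ``if'' parts now follow from Theorem~\ref{positive}. The ``only if'' parts and the last assertion follow from Theorem~\ref{negative} with $g:=-\delta_{X_0}$. $\h$

\begin{Remark}{\rm The three classes are different. James' space $J$ is quasi-reflexive but not reflexive. The space $\ell^2(J)$ is not quasi-reflexive, but its bidual is separable, so its dual contains no copy of $\ell^1$.

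The counterexample for $\rho=\ri$ satisfies every assumption of \cite[Theorem~4.6]{cmns}. Indeed, $f$ is an equivalent norm on a closed subspace, so $\epi(f)$ is quasi-regular. Both domains and $D$ are subspaces, and the infimum is attained. Finally, $\epi(f)-\hypo(g)=\epi(v)$ is quasi-regular: its points above the graph of $v$ lie in its intrinsic relative interior, and the subgradients of $v$ exclude the graph from its quasi-relative interior. Hence that theorem covers coercive problems violating \eqref{AB} in every space whose dual contains $\ell^1$, such as $c_0$, $\ell^1$, $L^1[0,1]$, and $C[0,1]$. By Theorem~\ref{main1}, arbitrarily small linear perturbations of $f$ destroy its assumptions in these examples.}
\end{Remark}

We close with the corresponding converse of the subdifferential sum rule.

\begin{Corollary}\label{sum} Let $f$ and $h$ be proper l.s.c.\ convex functions on a Banach space $X$, and let $D:=\dom(f)-\dom(h)$ have nonempty quasi-relative interior. Consider the rule
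\begin{equation}\label{sr}
\partial\big(f+h(\cdot-y)\big)(x)=\partial f(x)+\partial h(x-y)\quad\mbox{for all }x\in X,\ y\in\qri(D).
\end{equation}
\begin{enumerate}
\item If \eqref{sr} holds, then $D$ contains a dense relatively open subset of $\overline D$.
\item If $D$ is quasi-regular, then \eqref{sr} holds if and only if $\ri(D)\ne\emptyset$.
\end{enumerate}
\end{Corollary}
{\bf Proof.} Put $\Phi(x,y):=f(x)+h(x-y)$ and assume \eqref{sr}. Let $y\in\qri(D)$, and let $x$ minimize $\Phi(\cdot,y)+x^*$. By \eqref{sr}, there is $y^*$ with $y^*-x^*\in\partial f(x)$ and $-y^*\in\partial h(x-y)$. Adding the two subgradient inequalities gives $y^*\in\partial v_{x^*}(y)$.

Fix $y_0\in\qri(D)$, and choose $x_0^*$ such that $\Phi(\cdot,y_0)+x_0^*$ is bounded below. Theorem~\ref{closed} applies, with any radius, to the function $\Phi(x,y_0+y)+\la x_0^*,x\ra$. It gives open balls $B$ with $B\cap\overline D\subset D$ whose centers lie in $D$ arbitrarily close to $y_0$. Since $\qri(D)$ is dense in $\overline D$, this proves (a). If $D$ is quasi-regular, then Proposition~\ref{collapse} applied to $D-y_0$ gives $\ri(D)\ne\emptyset$. Conversely, if $\ri(D)\ne\emptyset$, then $\qri(D)=\ri(D)$, and \eqref{sr} is the sum rule of \cite{ab}. $\h$

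\medskip
For indicator functions, Corollary~\ref{sum} is a converse of the normal cone intersection rule. It also applies to the dual closedness conditions of \cite{bw,bj}, since these imply the sum rule. If $D$ is quasi-regular with $\qri(D)\ne\emptyset$ and such a condition holds for every translation in $\qri(D)$, then the Attouch-Brezis condition holds for all these translations.

\end{document}
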